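# Chains of Automatic Classifiers as Scientific Instruments: Many Steps Away from Ground-Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

A detector used as a scientific instrument is often trained to imitate another instrument, which may itself imitate a third. Whitehill and Ramakrishnan (2019) computed the probability that one such step reverses the sign of a correlation measured on $n$ participants. We ask what happens in their model after any number of steps. We show: (1) For $n\ge5$, an extra step never lowers this probability, and no chain is as bad as a coin flip; both statements fail for $n=4$. (2) For $n\ge 5$, a $t$-test with one degree of freedom removed declares a reversed sign significant with conditional probability at most its nominal level, and the probability of reversal obeys a Gaussian bound that does not depend on the length of the chain. (3) Unlike in the one-step case, more participants can make a reversal *more* likely. For two-step chains this stops exactly at $n=9$, and for chains of every length it stops beyond an absolute constant.

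## 1 Introduction

The labels on which a detector is trained are rarely the construct of interest. They may come from a questionnaire, from human coders, or from an earlier model. Whitehill and Ramakrishnan (2019), hereafter WR, analyzed a single step of this kind. They drew the detector's output uniformly from the sphere $\mathcal T^n$ of standardized vectors having correlation $q$ with the ground-truth of a construct $U$. They then derived the probability $h(n,q,r)$ of a *false correlation*: an estimate whose sign is opposite to that of the true correlation $r$ between $U$ and a second construct $V$. They proved that $h$ decreases in $n$ and in $q$, and warned that a false correlation can be statistically significant.

**Motivating example**: A scientist studies stress and exam anxiety in $n=30$ students, among whom the true correlation is $0.4$. A questionnaire has correlation $0.8$ with stress. A video model trained on the questionnaire has correlation $0.8$ with it. A compressed copy, which is what the scientist runs, has correlation $0.9$ with the video model.

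The expected accuracy of the copy is $0.8\cdot0.8\cdot0.9=0.576$, so it is tempting to quote $h(30,0.576,0.4)$ as the risk. But the copy's actual correlation with stress is random, and can even be negative. Is the quoted risk too high or too low? Could a longer chain get the sign wrong more often than right? Does a significance test help, and do more students?

**Contributions**: (1) We determine when each further step is harmful (Proposition 1). (2) We give a significance test that controls false correlations for every chain (Proposition 2). (3) We bound the risk in terms of the end-to-end accuracy alone, and determine exactly when the one-step formula is always optimistic (Proposition 3). (4) As our main results, we find the exact threshold for monotonicity in $n$ for two-step chains (Proposition 4), and prove that one threshold serves chains of all lengths (Proposition 5).

## 2 Related Work

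The closest work is that of WR, which is the one-step case of our model. Deterministic restrictions on one correlation given others are classical (Olkin, 1981); in particular, positive correlation is not transitive (Langford et al., 2001). More recently, Li and Ni (2026) studied corrections for attenuation in model-derived measurements. Sign errors of significance tests were examined by Gelman and Tuerlinckx (2000) and Owen (2016). These works do not treat the probability of a sign error along a chain of instruments.

Mathematically, a chain is an isotropic random walk on a sphere (Bingham, 1972). We use formulas of Gegenbauer and Koornwinder, for which see Carlen et al. (2011). The kernel positivity behind Proposition 1 is an elementary instance of Gasper's (1971) theorem for Jacobi polynomials, and we do not claim it as new. Proposition 3 uses the peakedness comparison of Birnbaum (1948), and Proposition 5 uses a Lindeberg-type replacement argument. We know of no earlier versions of Propositions 2–5.

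## 3 Modelling assumptions

**Notation**: Measurement vectors lie in $\mathbb R^n$, $n\ge4$, and have mean 0 and length 1. The ground-truth vectors $\mathbf u,\mathbf v$ have Pearson correlation $r$, which we take to be positive by changing the sign of $\mathbf v$ if needed. We write $\bar x=\sqrt{1-x^2}$ and $t_x=x/\bar x$.

Set $\hat{\mathsf u}_0=\mathbf u$. Given the earlier outputs, $\hat{\mathsf u}_i$ is uniform on the sphere of measurement vectors having correlation $q_i$ with $\hat{\mathsf u}_{i-1}$, for $i=1,\dots,k$. We put $q_0=r$, call $q_0,\dots,q_k\in(0,1)$ the *links*, and call $Q=q_1\cdots q_k$ the *end-to-end accuracy*. The scientist observes the correlation $Z$ of $\hat{\mathsf u}_k$ with $\mathbf v$. Define
$$h_n=\Pr[Z<0],\qquad G_n=\mathrm E[\operatorname{sgn}Z]=1-2h_n .$$

**One step**: Let $\beta=(n-5)/2$. A coordinate $X=X_\beta$ of a uniform point on the unit $(n-3)$-sphere has variance $1/(n-2)$ and density
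$$f(w)=c_\beta(1-w^2)^\beta\quad(|w|<1),\qquad c_\beta=\frac{\Gamma(\beta+3/2)}{\sqrt\pi\,\Gamma(\beta+1)} .$$
As WR show, a step with link $q$ takes correlation $x$ to $m+sX$, where
$$m=xq,\qquad s=\bar x\bar q .$$
We keep this meaning of $m$ and $s$ throughout, and set $T_q\phi(x)=\mathrm E\,\phi(m+sX)$. With $F(w)=2\int_0^wf$, define
$$g_z(x)=T_z\operatorname{sgn}(x)=F(t_xt_z)=g_x(z).$$
We set $g_1=\operatorname{sgn}$ and $g_z(1)=1$. The function of WR is $h(n,q,r)=(1-g_q(r))/2$.

**Many steps**: Let $P_\ell$ be the orthogonal polynomials for the weight $(1-x^2)^{\beta+1/2}$, with $P_\ell(1)=1$. Gegenbauer's identity states that $T_qP_\ell=P_\ell(q)P_\ell$. Write $\delta_x*\delta_q$ for the law of $m+sX$, and extend $*$ bilinearly to measures on $[-1,1]$. By the identity, $*$ is commutative and associative.

The law of $Z$ is $\delta_{q_0}*\cdots*\delta_{q_k}$. Hence the order of the links is irrelevant, and $\mathrm E Z=Qr$. If $V$ is measured through a second, independent chain, we simply append its links.

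Finally, expand $\operatorname{sgn}=\sum_{\ell\text{ odd}}\sigma_\ell P_\ell$. Under the normalized weight, $\|P_\ell\|^{-2}$ is the dimension of the spherical harmonics of degree $\ell$ in $n-1$ variables, so $\sigma_\ell^2\le\binom{\ell+n-2}{\ell}$. The Abel means of the expansion are Poisson integrals, which converge boundedly to $\operatorname{sgn}$ away from 0. Therefore
$$G_n=\sum_{\ell\text{ odd}}\sigma_\ell\prod_{i=0}^kP_\ell(q_i)\tag{1}$$
whenever this series converges absolutely.

## 4 The effect of one more step

**Proposition 1.** *Let $n\ge5$. Then $h_n<1/2$, $h_n$ is nonincreasing in each link, and adding a link never decreases $h_n$. In contrast, if $n=4$ and every link is $1/3$, then $h_4>1/2$ for all large odd $k$ and $h_4<1/2$ for all large even $k$.*

*Proof.* For odd $\phi$ and $x,q\in(0,1)$,
$$T_q\phi(x)=\int_0^1\phi(y)K(y)\,dy,\qquad K(y)=\frac1s\left[f\Big(\frac{y-m}s\Big)-f\Big(\frac{y+m}s\Big)\right].\tag{2}$$
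If $n\ge5$, then $f(w)$ is nonincreasing in $|w|$, so $K\ge0$. Also $\int K\le1$ and $\int yK=m$.

By iteration, every set of links has a *folded law*: a nonnegative measure on $(0,1]$, of mass at most 1, that integrates odd functions as the convolution of those links does. Its first moment is the product of the links, so it is nonzero. The empty set has folded law $\delta_1$.

Let $\mu$ be the folded law of all links except $q_i$. Then $G_n=\int g_z(q_i)\,\mu(dz)$. This is positive and nondecreasing in $q_i$. It is at most the mass of $\mu$, which is the value of $G_n$ with link $i$ removed.

For $n=4$, the $P_\ell$ are the Legendre polynomials, with $P_1(1/3)=1/3$, $P_3(1/3)=-11/27$ and $\sigma_3=-7/8$. Bernstein's inequality $|P_\ell(\cos\theta)|\le(2/(\pi\ell\sin\theta))^{1/2}$ (Szegő, 1975, Theorem 7.3.3) gives $|P_\ell(1/3)|\le0.37\sqrt{5/\ell}$. Since $0.37<11/27$, Equation (1) yields $G_4\sim-\frac78(-11/27)^{k+1}$ as $k\to\infty$. ∎

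## 5 Significant false correlations

The remaining propositions are proved in the appendix. The first of them limits how often a false correlation can look convincing.

**Proposition 2.** *For $n\ge5$, every chain, and every $\tau\in(0,1)$,*
$$\Pr[Z\le-\tau]\le h_n\Pr[|X|\ge\tau].$$
*The supremum of the left side over all chains is $\Pr[X\ge\tau]$.*

The variable $\sqrt{n-3}\,X/\bar X$ has Student's distribution with $n-3$ degrees of freedom. Suppose we refer $\sqrt{n-3}\,Z/\bar Z$ to that distribution in a two-sided test of level $\alpha$. Then **a significant result of the wrong sign has probability at most $\alpha h_n<\alpha/2$**, whatever the number and accuracy of the links. The usual test, with $n-2$ degrees of freedom, has a smaller critical value for $|Z|$ and can therefore exceed $\alpha/2$.

This does not say that most significant results have the right sign. When power is very low, nearly half of them may be wrong.

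### 5.1 Links with random accuracy

WR also let a detector's realized accuracy fluctuate like a sample correlation. The inequality in Proposition 2 remains true if any of the links are drawn independently from the exact law of a bivariate normal sample correlation, with sample size $n$ and positive population value. Section 9.1 covers this case.

## 6 Bounds for chains of any length

Let $\Phi$ be the standard normal CDF and $\kappa_n=\sqrt{2\pi}\,c_\beta$. Since $\kappa_n$ increases and $\kappa_n\kappa_{n-1}=n-4$, we have $\kappa_n\ge\sqrt{n-4}$.

**Proposition 3.** *Let $n\ge5$.*

*(1) Every chain satisfies*
$$h_n\le\Phi\left(-\frac{\kappa_n\,Qr}{\sqrt{1-Q^2}}\right),$$
*and $\kappa_n$ cannot be replaced by a larger constant.*

*(2) For fixed $r$, the inequality $h_n\ge h(n,Q,r)$ holds for every chain if and only if $r^2\ge3/(n-2)$.*

**Example**: In the motivating example, $r^2=0.16\ge3/28$. The one-step formula gives about $5.2\%$, and this is a lower bound. The true risk is below $7.4\%$, however the accuracy $0.576$ is divided into steps.

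### 6.1 Case Studies

WR considered an electrodermal study ($n=14$, accuracy $0.57$, $|r|=0.497$) and an engagement study ($n=20$, accuracy $0.50$, $r=0.37$). We treat each accuracy as the $Q$ of an unknown chain with fixed links. Propositions 2 and 3 then give:

| Study | False correlation | False and significant ($\alpha=0.05$) | $n$ sufficient for $h_n\le5\%$ |
|---|---|---|---|
| Electrodermal | $\le13.2\%$ | $\le0.7\%$ | 27 |
| Engagement | $\le19.3\%$ | $\le1.0\%$ | 64 |

The larger risks reported by WR include sampling variation in the accuracy.

## 7 The effect of one more participant

For one step, increasing $n$ concentrates $X$ and so lowers the risk. Along a chain, the noise of one step also changes the size of the next step's noise, through the factor $\bar x$. Concentrating the earlier noise can therefore be harmful.

**Proposition 4.** *Let $k=2$ and $n\ge5$. Then $h_{n+1}\le h_n$ holds for all choices of the links if and only if $n\ge9$. Indeed, there is a single two-step chain for which*
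$$h_5<h_6<h_7<h_8<h_9 .$$

The case $k=2$ covers a detector trained on an imperfect questionnaire. It also covers a study in which $U$ and $V$ are each measured by one detector.

The harmful effect might be expected to accumulate, so that longer chains would need ever larger thresholds. It does not.

**Proposition 5.** *There is an absolute constant $n_0$ such that $h_{n+1}\le h_n$ for every $n\ge n_0$, every $k$, and all choices of the links.*

## 8 Conclusions

We studied false correlations when an instrument is several steps from ground-truth. With at least five participants: (1) extra steps never help, but the sign remains more likely right than wrong; (2) removing one degree of freedom makes the $t$-test control significant false correlations for every chain; (3) the end-to-end accuracy suffices to bound the risk and to plan a sample size. In addition, (4) an extra participant never hurts once $n$ passes a threshold that does not depend on the chain.

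**Limitations and future work**: We have not computed $n_0$. Proposition 4 shows that $n_0\ge9$. We conjecture that 9 works for every length, but have proved this only for $k\le2$. We also retain the uniformity assumption of WR at each step, so biases shared between instruments, or aligned with $V$, are outside the model.

## 9 Appendix

### 9.1 Proof of Proposition 2

Call a finite nonnegative measure *null* if it is a mixture of the laws of $aX$, $0\le a\le1$. Since $\delta_x*\delta_0$ is the law of $\bar xX$, the null measures are exactly those of the form $\nu*\delta_0$ with $\nu\ge0$. Hence the convolution of a null measure with any nonnegative measure is null.

Call a law *admissible* if it is the sum of a null measure and a nonnegative measure on $[0,1]$. We show that the law of $Z$ is admissible.

First, let $\psi$ be bounded and completely monotone on $(0,\infty)$, and let $0<a\le1$ and $\gamma\ge\beta$. We claim that
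$$(a^2-y^2)_+^{\gamma}\,\psi(|y|)\,dy\quad\text{is null.}\tag{3}$$
The function $\psi(\sqrt v)$ is completely monotone in $v$, because $\sqrt v$ is a Bernstein function. Its Taylor series at $v=a^2$ thus writes the density in (3) as a nonnegative combination of the functions $(a^2-y^2)_+^{\gamma+j}$, $j\ge0$. Each of these is proportional to the density of $aX_{\gamma+j}$.

Now $X_\beta^2\sim\mathrm{Beta}(\frac12,\beta+1)$. By the product rule for beta variables, for $\gamma'>\beta$ the variable $X_{\gamma'}$ has the law of $\sqrt W X_\beta$, with $W\sim\mathrm{Beta}(\beta+\frac32,\gamma'-\beta)$ independent of $X_\beta$. This proves (3).

Next consider $\delta_x*\delta_q$ with $x,q\in[0,1]$. If $m\ge s$, it is supported on $[0,1]$. Otherwise put $a=s-m$ and $b=s+m$. Its density $p$ satisfies $p(y)\ge p(-y)$ for $y>0$, and
$$p(-|y|)\propto(a^2-y^2)_+^\beta\left(\frac{b+|y|}{a+|y|}\right)^\beta .$$
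The last factor is $\exp\big(\beta\int_a^b(v+|y|)^{-1}dv\big)$, which is completely monotone in $|y|$. By (3), $p(-|y|)\,dy$ is null. The remainder $p(y)-p(-|y|)$ is nonnegative and supported on $[0,1]$, so $\delta_x*\delta_q$ is admissible. By bilinearity, convolutions of admissible laws are admissible, including the law of $Z$.

It follows that, conditional on $Z<0$, the variable $|Z|$ is a mixture of variables $a|X|$ with $a\le1$. This gives the inequality. For the supremum, use $h_n<1/2$, and note that $Z\to X$ when $k=1$ and both links tend to 0.

For Section 5.1, the sample correlation with population value $q>0$ has density (Fisher, 1915)
$$p(y)\propto(1-y^2)^{\beta+1/2}\int_0^\infty(\cosh v-qy)^{-(n-1)}\,dv .$$
Again $p(y)\ge p(-y)$ for $y>0$, and $p(-|y|)$ has the form (3). So this law is also admissible. ∎

### 9.2 Proof of Proposition 3

For part 1, let $Y$ be normal with mean 0 and variance $\kappa_n^{-2}$. Its density $c_\beta\exp(-\pi c_\beta^2w^2)$ agrees with $f$ at 0. The logarithm of the ratio of $f$ to this density is concave in $w^2$, so $f$ is the larger density exactly on an interval around 0. Thus $|X|$ is stochastically smaller than $|Y|$.

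For $0<a\le1$, put $\phi_a(x)=\mathrm E\operatorname{sgn}(ax+\bar aY)$. Then $\phi_1=\operatorname{sgn}$, and $\phi_a(x)=2\Phi(\kappa_nt_ax)-1$ for $a<1$. Each $\phi_a$ is odd and is concave on $[0,\infty)$. Hence $\phi_a(m+v)+\phi_a(m-v)$ is nonincreasing in $v\ge0$ when $m\ge0$. For $x\in[0,1]$ we obtain
$$T_q\phi_a(x)\ge\mathrm E\,\phi_a(qx+\bar qY)=\phi_{aq}(x),$$
where the equality uses $a^2\bar q^2+\bar a^2=1-a^2q^2$. By (2), $T_q$ preserves inequalities on $[0,1]$ between odd functions. Induction gives $G_n\ge\phi_Q(r)$, which is the bound.

When $k=1$ and $r\to0$, both $G_n$ and $\phi_Q(r)$ equal $2c_\beta t_Qr+o(r)$. So the constant is optimal.

For part 2, differentiate $g_z(y)=F(w)$, where $w=t_yt_z<1$:
$$g_z''(y)=\frac{2wf(w)}{\bar y^4}\left(3-\frac{2\beta w^2}{y^2\bar w^2}\right),\qquad\frac{w^2}{y^2\bar w^2}=\frac{z^2}{\bar y^2-z^2}.\tag{4}$$
Thus $g_z''(y)$ has the sign of $3\bar y^2-(n-2)z^2$. For $w\ge1$, $g_z$ is constant, and $g_z'$ is absolutely continuous when $n\ge6$. In particular,
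$$g_z\text{ is concave on }[0,1]\quad\text{if }z^2\ge3/(n-2).\tag{5}$$

Let $\mu$ be the folded law of $q_1,\dots,q_k$, completed to a probability measure by an atom at 0. If $r^2\ge3/(n-2)$, Jensen's inequality gives $G_n=\int g_r\,d\mu\le g_r(Q)$, as required.

Otherwise $g_r$ is strictly convex on some interval $(0,\epsilon)$. Take $k=2$, $q_1=\epsilon/2$, and $q_2$ so close to 1 that $\delta_{q_1}*\delta_{q_2}$ is supported in that interval. Then $G_n>g_r(Q)$. ∎

### 9.3 Proof of Proposition 4

**Comparing $n$ with $n+1$**: Let $n\ge6$. A superscript $+$ means that $n$ is replaced by $n+1$, that is, $\beta$ by $\beta+\frac12$. Write $c=c_\beta$ and
$$1+\eta=c^+/c,\qquad D=F^+-F,\qquad D_z=g_z^+-g_z,\qquad\Delta_q=T_q^+-T_q .$$
Since $D'(w)=2f(w)((1+\eta)\bar w-1)$, the function $D$ is positive on $(0,1)$. It vanishes at 0 and on $[1,\infty)$. On $(0,1)$ define
$$B(w)=\frac{D(w)}{2wf(w)},\qquad A(w)=\frac{B(w)}{\bar w^2}.$$

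We claim that $B$ decreases and $A$ increases. For $C>0$, the functions $D/2-Cwf$ and $D/2-Cw\bar w^2f$ vanish at 0 and 1. Their derivatives, divided by $f$, are respectively
$$(1+\eta)\bar w-1-C(1+2\beta-2\beta\bar w^{-2}),\qquad(1+\eta)\bar w-1-C\big((2\beta+3)\bar w^2-2\beta-2\big).$$
The first is strictly convex in $\bar w$ and the second strictly concave, so each has at most two zeros. By Rolle's theorem, $B$ and $A$ take each value at most once, and so are monotone. Their endpoint limits are
$$A(0)=B(0)=\eta,\qquad B(1)=0,\qquad A(1)=\frac1{2\beta+2}=\frac{c_{\beta+1}}{c_\beta}-1>\eta .$$
This proves the claim, and shows that
$$2\eta w\bar w^2f(w)\le D(w)\le2\eta wf(w).\tag{6}$$

For odd $\phi$ with absolutely continuous derivative, integration by parts gives
$$\Delta_q\phi(x)=-\frac s2\int_0^1D(w)\int_{|m-sw|}^{m+sw}\phi''(y)\,dy\,dw .\tag{7}$$
Put $R=\max(\bar x,\bar q)$. By Cauchy–Schwarz, $(m+sw)^2\le x^2+\bar x^2w^2$, and likewise with $q$ in place of $x$. Hence, for $w\in[0,1]$,
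$$\bar y^2\ge R^2\bar w^2\ge s\bar w^2\qquad(0\le y\le m+sw).\tag{8}$$

**Three weak links**: Call the links $x,q,z$, so that $G_n=T_qg_z(x)$. Since $dt_y/dy=\bar y^{-3}$, for every $n\ge5$ we have
$$\lim_{x\to0}\lim_{z\to0}\frac{G_n}{xqz}=2c\,\mathrm E(1-\bar q^2X^2)^{-3/2}.$$
For $n=5$ this equals $1/q$. For $n=6$ it has order $\log(1/q)$ as $q\to0$. For $n\ge7$ it tends to
$$L_n=2cJ=\frac{2\pi\beta c^3}{\beta^2-1/4},\qquad\text{where }J=\mathrm E\,\bar X^{-3}=\frac{c_\beta}{c_{\beta-3/2}} .$$

| $n$ | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|
| $L_n$ | $9\pi/8$ | $256/(9\pi^2)$ | $225\pi/256$ | $2048/(75\pi^2)$ | $3675\pi/4096$ |
| approx. | 3.534 | 2.882 | 2.761 | 2.767 | 2.819 |

Choosing $q$, then $x$, then $z$ small enough gives $G_5>G_6>G_7>G_8>G_9$. This is the required counterexample.

Concavity of the digamma function gives $(\log c_\beta)'\ge1/(2\beta+2)$. For $\beta\ge3$, therefore,
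$$\beta\,\frac{d}{d\beta}\log L\ge\frac{3\beta}{2\beta+2}-\frac{\beta^2+1/4}{\beta^2-1/4}\ge\frac98-\frac{37}{35}>0 .$$
Together with the table, this shows that $L_{n+1}>L_n$ for all $n\ge9$.

**Reduction to weak links**: Let $n\ge9$, so that $\beta\ge2$. We have
$$G_{n+1}-G_n=T_qD_z(x)+\Delta_qg_z^+(x).$$
If some link has square at least $3/(n-1)$, name it $z$. Then both terms are nonnegative, by (2), (5) and (7).

We may thus assume that all three squares are below $3/(2\beta+4)$, so that $m/s<3/(2\beta+1)$. Put
$$b=m+s\le1,\qquad\delta=\frac{2m}b<\frac3{\beta+2},\qquad a=1-\delta>\frac14 ,$$
and write $y=b\xi$ with $0<\xi<1$.

Equation (7) reads $\Delta_q\phi(x)=-\int_0^b\phi''N\,dy$. The kernel $N$ and the kernel $K$ of (2) are given by
$$N(y)=\frac s2\int D(w)\,dw,\qquad K(y)=\frac1s\int-f'(w)\,dw ,$$
both over $|y-m|/s<w<(y+m)/s$. Now $D/2=B\bar w^2(-f')/(2\beta)$, and $B\bar w^2$ decreases. With $w_0=\max(0,(y-m)/s)\le\xi$, Equation (8) gives
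$$\frac{N(y)}{\bar y^4}\le\frac{s^2B(w_0)\bar w_0^2}{2\beta\,\bar y^4}K(y)\le\frac{A(w_0)}{2\beta}K(y)\le\frac{A(\xi)}{2\beta}K(y).$$
Also, by (4), (6) and $f^+\le(1+\eta)f$, for $w=t_yt_z<1$,
$$\bar y^4(g_z^+)''(y)\le6w\bar w^2f^+(w)\le\frac{3(1+\eta)}\eta D_z(y).$$
For $w>1$ both ends vanish. Combining these bounds,
$$G_{n+1}-G_n\ge b\int_0^1D_z(b\xi)K(b\xi)\,[1-C_0A(\xi)]\,d\xi,\qquad C_0=\frac{3(1+\eta)}{2\beta\eta}.\tag{9}$$

Let $\omega(\xi)=\xi^2(1-\xi^2)^{\beta-3/2}$. We prove below that $D_z(b\xi)K(b\xi)/\omega(\xi)$ is nonincreasing. So is $1-C_0A$. By Chebyshev's integral inequality with weight $\omega$, it then suffices to show that $\int\omega(1-C_0A)\ge0$. Integration by parts gives
$$\int_0^1\omega=\frac J{4\beta c},\qquad\int_0^1\omega A=\frac1{2c}\int_0^1\xi\bar\xi^{-5}D=-\frac1{6c}\int_0^1\bar\xi^{-3}D'=\frac{J-J^+}{6c}.$$
Hence
$$\int_0^1\omega\,(1-C_0A)=\frac{(1+\eta)J^+-J}{4\beta c\eta}=\frac{L_{n+1}-L_n}{8\beta c^2\eta}>0 .$$

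**The monotone ratio**: With $w=t_{b\xi}t_z$, the ratio in question is
$$t_z\cdot\frac{D(w)}w\cdot\frac{t_{b\xi}}{t_\xi}\cdot\Psi(\xi),\qquad\Psi(\xi)=\frac{K(b\xi)}{\xi(1-\xi^2)^{\beta-1}} .$$
Both $D(w)/w=2Bf$ and $t_{b\xi}/t_\xi$ are nonincreasing. To treat $\Psi$, note that
$$K(b\xi)\propto[(1-\xi)(a+\xi)]^\beta-[(a-\xi)_+(1+\xi)]^\beta .$$
For $\xi>a$,
$$(\log\Psi)'=\frac{\beta\delta}{(a+\xi)(1+\xi)}-\frac{1+\xi^2}{\xi(1-\xi^2)}<0,$$
because $\beta\delta(1-\xi)\le\beta\delta^2\le9/8<5/4\le(a+\xi)/\xi$.

For $\xi<a$, let $p(\theta)=a-\xi^2+\delta\xi\theta$, which is positive on $[-1,1]$. Then
$$\Psi(\xi)\propto\int_{-1}^1\left(\frac{p(\theta)}{1-\xi^2}\right)^{\beta-1}d\theta .$$
Differentiating shows that $\Psi'$ has the sign of $M(1+\xi^2)-2\xi$, where $M$ is the mean of $\theta$ under the density proportional to $p^{\beta-2}$. The function $(1-\theta^2)/p(\theta)$ is concave on $[-1,1]$. Integration by parts and Jensen's inequality therefore give
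$$M=\frac{(\beta-2)\delta\xi}2\,\mathrm E\,\frac{1-\theta^2}{p(\theta)}\le\frac{(\beta-2)\delta\xi}2\cdot\frac{1-M^2}{p(M)} .$$
Suppose that $M\ge2\xi/(1+\xi^2)$. Then $p(M)\ge p(\xi)=a(1-\xi^2)$. Since $\delta/a<3/(\beta-1)$,
$$\frac{2\xi}{1-\xi^2}\le\frac M{1-M^2}\le\frac{(\beta-2)\delta\xi}{2a(1-\xi^2)}<\frac{3\xi}{2(1-\xi^2)},$$
a contradiction. Thus $\Psi$ decreases on both ranges, and it is continuous at $a$. ∎

### 9.4 Proof of Proposition 5

We keep the notation of the comparison at the start of Section 9.3. Throughout, $n$ is sufficiently large, and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ are absolute. Stirling's formula gives $c\asymp\sqrt n$ and $\eta\asymp1/n$. By (6), for $0\le w\lesssim n^{-1/2}$,
$$f(w)\asymp f^+(w)\asymp\sqrt n,\qquad D(w)\asymp w/\sqrt n .\tag{10}$$
We first bound the possible loss at one link, and then divide into two cases according to $S=\sum_{i=0}^k\bar q_i^2$.

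**One link**: For $q\in(0,1)$ and $x,z\in(0,1]$, put
$$I=\Delta_qg_z(x),\qquad I'=\Delta_qg_x^+(z),\qquad O=T_q^+D_z(x),\qquad O'=T_qD_x(z).$$
Here $O,O'\ge0$. We claim that there is an absolute constant $C$ such that
$$\theta I+(1-\theta)I'\ge-\frac{C\bar q^2}n(O+O')\qquad\text{for }\tfrac13\le\theta\le\tfrac23 .\tag{11}$$
If $x=1$ or $z=1$, then $I,I'\ge0$. So let $x,z<1$, and suppose that $I<0$.

By (7), $g_z''(y)>0$ for some $y\ge m-s$. For this $y$ we have $\bar y^2\le2(1-m+s)\le6R^2$, so (4) forces
$$z\le5R/\sqrt n .$$
Insert $g_z''(y)\le6ct_zy/\bar y^5$ into (7). Using (6), (8) and $\int_{|m-sw|}^{m+sw}y\,dy=2msw$, we get
$$|I|\le\frac{12\eta c\,t_zms^2}{R^5}\int_0^1\frac{w^2f(w)}{\bar w^5}\,dw\lesssim\frac{mz\bar q^2}{n^{3/2}R^3}.\tag{12}$$

*Case $R^2\ge1/2$.* Since $1-m^2\ge R^2$,
$$\int y\bar y^2K^+(y)\,dy=m\left(1-m^2-\frac{3s^2}{n-1}\right)\ge\frac m3 .$$
As $\int yK^+=m$, the integral of $yK^+$ over $\{\bar y^2\ge1/6\}$ is at least $m/6$. On this set, (10) gives $D_z(y)\gtrsim zy/\sqrt n$. Thus $O\gtrsim mz/\sqrt n$, and (12) yields $|I|\lesssim\bar q^2O/n$.

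*Case $R^2<1/2$.* Now $x^2>1/2$, so $g_x^+$ is concave by (5). Substituting $v=\bar q\bar zw$ in (7),
$$I'=\frac12\iint_{|y-v|<qz<y+v}-(g_x^+)''(y)\,D\Big(\frac v{\bar q\bar z}\Big)\,dy\,dv ,$$
with a nonnegative integrand. On the rectangle $0\le y\le10\bar x/\sqrt n$, $0\le v\le10\bar q/\sqrt n$, Equations (4) and (10) give
$$-(g_x^+)''(y)\gtrsim\frac{n^{3/2}y}{\bar x^3},\qquad D\Big(\frac v{\bar q\bar z}\Big)\gtrsim\frac v{\bar q\sqrt n}.$$

Let $R_0=\min(\bar x,\bar q)$, and restrict the variable on the shorter side of the rectangle to values $\zeta\le5R_0/\sqrt n$. The other variable ranges over $(|\zeta-qz|,\zeta+qz)$, which stays within the rectangle because $z\le5R/\sqrt n$. The integral of $yv$ over this region is $\int2qz\zeta^2d\zeta\gtrsim zR_0^3n^{-3/2}$. Since $R_0R=\bar x\bar q$,
$$I'\gtrsim\frac n{\bar x^3\bar q}\cdot\frac{zR_0^3}{n^{3/2}}=\frac{z\bar q^2}{\sqrt n\,R^3}\gtrsim n|I| .$$
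So the left side of (11) is nonnegative in this case.

These estimates hold equally with or without the superscript $+$ on $g$, $f$ and $K$. Exchanging $x$ and $z$, we conclude that if $I'<0$, then either $|I'|\lesssim\bar q^2O'/n$ or the left side of (11) is nonnegative. This proves (11).

**Chains with $S\le n/(6C)$**: For $0\le j\le k+1$, let $\lambda_j$ be the folded law of $q_0,\dots,q_{j-1}$ with $n+1$ participants. Let $\mu_j$ be the folded law of $q_j,\dots,q_k$ with $n$ participants. Define
$$H_j=\iint g_z(x)\,\lambda_j(dx)\mu_j(dz),\qquad H_j'=\iint g_z^+(x)\,\lambda_j(dx)\mu_j(dz),$$
and $\Omega_j=H_j'-H_j\ge0$. Then $H_0=H_0'=G_n$ and $H_{k+1}=H_{k+1}'=G_{n+1}$.

Take $q=q_j$ and integrate against $\lambda_j(dx)\mu_{j+1}(dz)$. Because $g_z(x)=g_x(z)$, the integrals of $I$, $I'$, $O$ and $O'$ are, respectively,
$$H_{j+1}-H_j,\qquad H_{j+1}'-H_j',\qquad\Omega_{j+1},\qquad\Omega_j .$$
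Let $j^*$ maximize $\Omega_j$. We telescope $\frac23H_j+\frac13H_j'$ from 0 to $j^*$, and $\frac13H_j+\frac23H_j'$ from $j^*$ to $k+1$. The change of weights at $j^*$ contributes $\Omega_{j^*}/3$, and (11) bounds every other increment. Hence
$$G_{n+1}-G_n\ge\Omega_{j^*}\left(\frac13-\frac{2CS}n\right)\ge0 .$$

**Chains with $S>n/(6C)$**: The function $P_{2j+1}(q)/q$ is the normalized Jacobi polynomial of degree $j$ and indices $(\beta+\frac12,\frac12)$, evaluated at $2q^2-1$. Koornwinder's formula (Carlen et al., 2011, Theorem 1.11 with $\ell=0$) states that it equals
$$\mathrm E\left(q^2-\bar q^2\varrho^2+2\mathrm i\,q\bar q\varrho\cos\vartheta\right)^j,$$
where $W=1-\varrho^2\sim\mathrm{Beta}(\beta,\frac32)$ and $\cos\vartheta$ is independent and uniform on $[-1,1]$. The expression in parentheses has modulus at most $1-\bar q^2W$. Therefore
$$\frac{|P_{2j+1}(q)|}q\le\mathrm E\,e^{-j\bar q^2W}\le\left(\mathrm E\,e^{-jW}\right)^{\bar q^2}\le(1+j/n)^{-\beta\bar q^2}.$$
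For the last step, multiply $W$ by an independent gamma variable of shape $\beta+\frac32$ and mean 1. The product is a gamma variable of shape $\beta$, so Jensen's inequality gives $\mathrm E\,e^{-jW}\le(1+j/(\beta+\frac32))^{-\beta}$.

For $j\ge1$, Bernoulli's inequality gives
$$|\sigma_{2j+1}|\le\binom{3j+n}n=\prod_{i=1}^n\left(1+\frac{3j}i\right)\le(1+j/n)^{3n(1+\log n)} .$$
By (1),
$$\left|\frac{G_n}{Qr}-\sigma_1\right|\le\sum_{j\ge1}(1+j/n)^{-p},\qquad p=\beta S-3n(1+\log n)\gtrsim n^2 .$$
The sum is at most $(1+1/n)^{-p}\big(1+\frac{n+1}{p-1}\big)$, which is exponentially small in $n$, uniformly over these chains. The same holds for $G_{n+1}$. Finally, $\sigma_1=2c_{\beta+3/2}$, so $\sigma_1^+-\sigma_1\asymp n^{-1/2}$. Thus $G_{n+1}>G_n$ for all sufficiently large $n$. ∎
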